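# When Moment-Informed Interpolants Collapse: Exact Thresholds under the Optimal-Transport Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Moment-Informed Flow Matching (GMI-FM) fixes a coupling of two population snapshots, bends the interpolating paths to match moments observed at $K$ intermediate times, and regresses a velocity field on the result. The resulting flow inherits the constraints when the fitted path is regular. We determine how low the dimension of the fitted marginals can be. We consider exact minimisers of the velocity-deviation regulariser, with the quadratic optimal-transport coupling and a source density on $\mathbb R^d$. We assume either $C^2$ observation functions with interior targets, or fitted marginals that have densities at the observation times. The least possible Hausdorff dimension of an intermediate marginal is then $d$ if $K=1$, zero if $K\ge4$ and $d$ is even, and one in all other cases. Gaussian endpoints and positive definite covariance observations attain these values. For $d=K=2$, collapse onto a line occurs on an open set of Gaussian data. In these planar examples, and in our examples of collapse to a point, linear velocity fields with arbitrarily small flow-matching loss can miss the terminal covariance by any prescribed factor.

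## 1 Introduction

Trajectory inference reconstructs the evolution of a population from a few unpaired snapshots. When further snapshots are expensive, population averages measured at intermediate times offer a cheaper source of information. GMI-FM (Anonymous, 2026) uses such averages in two stages. Stage A fixes an endpoint coupling and finds the least deformation of the linear interpolant that matches them. Stage B learns a velocity field by conditional flow matching (Lipman et al., 2022; Albergo and Vanden-Eijnden, 2022).

The guarantee that Stage B preserves the constraints assumes that the selected path has a well-posed flow. This seems a mild assumption, since minimum-energy transport between two densities has a density at every intermediate time (McCann, 1997). However, Stage A must also return each particle to its assigned endpoint. The method is formulated for any number $K$ of observation times, while the explicit solutions and experiments of Anonymous (2026) use one time per fit.

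In this work, we ask how much regularity survives for larger $K$. Under the assumptions of Theorem 1, the least possible dimension $r(d,K)$ of a fitted marginal is given by Table 1.

**Table 1:** The dimension $r(d,K)$.

| | $K=1$ | $K=2,3$ | $K\ge4$ |
|---|---|---|---|
| $d$ odd | $d$ | $1$ | $1$ |
| $d$ even | $d$ | $1$ | $0$ |

For example, two nondegenerate covariance observations can flatten a Gaussian population in $\mathbb R^{100}$ onto a line. Four can send every particle through the same point at the same instant. In $\mathbb R^{101}$, no number of them can create even a small atom.

Our contributions concern the velocity-deviation regulariser and the optimal-transport coupling:

1. We prove the lower bound $r(d,K)$ for every source with a density. It covers $C^2$ observation functions with interior targets. It also covers arbitrary observation functions when the fitted marginals have densities at the observation times.
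2. We attain the bound with mean and covariance observations, for generic Gaussian endpoints and at any chosen unobserved time between two observations. For $d=K=2$, we show that collapse persists under all small changes of the covariances in an explicit example.
3. For the planar and point-collapse examples, we show that a small Stage-B loss does not enforce the later constraints, even among linear fields. We also show that approximate collapse survives weak entropic regularisation and inexact optimisation.

## 2 Preliminaries and Setting

**Endpoints and observations.** Let $p_0,p_1$ be laws on $\mathbb R^d$ with finite second moments, where $p_0$ has a density. Unless stated otherwise, $(X_0,X_1)$ follows their quadratic optimal-transport coupling $\pi$. Thus $X_1=\nabla\varphi(X_0)$ for a convex function $\varphi$, and this property characterises $\pi$ (Brenier, 1991).

Fix $K\ge1$ and a grid $0=\tau_0<\tau_1<\dots<\tau_{K+1}=1$, and put $\delta_j=\tau_{j+1}-\tau_j$. For $1\le j\le K$, we are given a Borel function $f_j:\mathbb R^d\to\mathbb R^{d_j}$ and a target $a_j$.

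**Stage A.** An interpolant is a measurable family of absolutely continuous paths $I_t=I(t,X_0,X_1)$ with $I_0=X_0$, $I_1=X_1$ and finite expected kinetic energy. We study

$$
\min_I\ \mathcal E(I):=\mathbb E\int_0^1\|\dot I_t\|^2dt
\quad\text{subject to}\quad
\mathbb E[f_j(I_{\tau_j})]=a_j,\quad j=1,\dots,K. \tag{1}
$$

The velocity-deviation regulariser of GMI-FM equals $R_{\rm lin}=\alpha(\mathcal E(I)-\mathbb E\|X_1-X_0\|^2)$ with $\alpha>0$. Hence (1) is Stage A over all finite-energy interpolants, the class used in Propositions 3–5 of Anonymous (2026).

**Stage B.** Given $I$, the velocity field is trained with the loss

$$
\mathcal L_B(v)=\mathbb E\int_0^1\|v(t,I_t)-\dot I_t\|^2dt .
$$

Samples are generated by solving $\dot x=v(t,x)$ from $X_0$.

**Conventions.** Positive definite and semidefinite matrices are symmetric. We write $\mathcal H^r$ for Hausdorff measure. The dimension of a law is the infimum of the Hausdorff dimensions of Borel sets to which it gives positive mass. Earlier work is discussed in Appendix B.

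## 3 Collapse of Moment-Constrained Interpolants

We first bound the dimension of the fitted marginals from below and then construct observations that attain the bound.

### 3.1 A lower bound on the dimension

Observations can demand a singular marginal outright, as with $\mathbb E\|I_\tau\|^2=0$. Either of the following conditions excludes this.

**Definition 1 (Nondegenerate observations).** Let $I$ minimise (1). The observations are *nondegenerate* if at least one of the following holds.

- **(S)** Each $f_j$ is $C^2$, and $a_j$ lies in the relative interior of $\operatorname{conv}f_j(\mathbb R^d)$.
- **(D)** Each of $I_{\tau_1},\dots,I_{\tau_K}$ has a density.

For continuous $f_j$, the interior condition holds whenever $a_j$ is a moment of a law with full support. Otherwise, a supporting linear functional that is nonconstant on $f_j(\mathbb R^d)$ would be constant almost surely, contradicting continuity. Condition (D) requires no smoothness of $f_j$.

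**Theorem 1 (Dimension of the fitted marginals).** *In the setting of Section 2, let $I$ minimise (1) with nondegenerate observations, and put $r=r(d,K)$. For every $t\in(0,1)$ and every Borel set $A\subset\mathbb R^d$,*

$$
\mathcal H^r(A)=0\quad\Longrightarrow\quad\mathbb P(I_t\in A)=0 .
$$

*In particular, $I_t$ has a density if $K=1$, and it has no atoms if $K\le3$ or $d$ is odd.*

The proof is given in Appendix D. Its main step considers an infinitesimal variation of a minimising path that leaves the position at time $t$ fixed. Second-order optimality forces the initial and terminal displacements to be related by $-P$, where $P$ is a product of $K$ positive definite matrices. The coupling requires them to be related by $B=D^2\varphi(X_0)$. Collapse can therefore occur only along $\ker(B+P)$, and $r(d,K)$ is the least possible rank of $B+P$.

### 3.2 Covariance observations attain the bound

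By *Gaussian data* we mean positive definite matrices $\Sigma_0,\dots,\Sigma_{K+1}$, with endpoints $p_0=\mathcal N(0,\Sigma_0)$ and $p_1=\mathcal N(0,\Sigma_{K+1})$, and constraints

$$
\mathbb E[I_{\tau_j}]=0,\qquad\mathbb E[I_{\tau_j}I_{\tau_j}^\top]=\Sigma_j,\qquad j=1,\dots,K. \tag{2}
$$

These observations satisfy (S). The coupling is $X_1=BX_0$, where $B$ is the positive definite solution of $B\Sigma_0B=\Sigma_{K+1}$.

**Theorem 2 (Collapse onto a line or a point).** *Let $d,K\ge2$. Fix any grid, any $t^\star\in(\tau_1,\tau_K)$ outside the grid, and any $\Sigma_0,\Sigma_{K+1}\succ0$ for which $B$ has distinct eigenvalues. There exist $\Sigma_1,\dots,\Sigma_K\succ0$ such that (1), with constraints (2), has an almost surely unique minimiser. It has the form $I_t=J(t)X_0$, where*

$$
\operatorname{rank}J(t^\star)=r(d,K).
$$

*If $K\ge3$, the same conclusion holds for every $B\succ0$, with rank $r(d,K-1)$.*

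The proof is given in Appendix E.1. The last statement includes $p_0=p_1$, where the reference interpolant does not move at all. In even dimension, five observations can still collapse that population to a point.

These data are consistent with regular dynamics. Choose a smooth curve $\Sigma(t)\succ0$ through the $\Sigma_j$, and let $A(t)$ be the symmetric solution of $A\Sigma+\Sigma A=\dot\Sigma$. The gradient flow $\dot x=A(t)x$ produces the observations and has a positive density at all times.

Further measurements of this population at the same times do not help. The minimiser already has the true law $\mathcal N(0,\Sigma_j)$ at each $\tau_j$. It therefore remains the unique minimiser when more exact moments, or the full marginals, are prescribed there.

### 3.3 Collapse on an open set of data

In the plane, collapse onto a line requires no exact tuning.

**Theorem 3 (Stable collapse).** *Let $d=K=2$ and $(\tau_1,\tau_2)=(1/3,2/3)$. There is a nonempty open set of Gaussian data $(\Sigma_0,\Sigma_1,\Sigma_2,\Sigma_3)$ on which (1) has an almost surely unique minimiser $J(t)X_0$ with the following property. The matrix $J(t)$ has rank one at exactly two times, both in $(1/3,2/3)$, and is invertible at all other times.*

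One member of this set is $\Sigma_j=Y_jY_j^\top$, where

$$
Y_0=\begin{pmatrix}72&6\\54&8\end{pmatrix},\quad
Y_1=\begin{pmatrix}-1&-9\\15&31\end{pmatrix},\quad
Y_2=\begin{pmatrix}-1&9\\-15&31\end{pmatrix},\quad
Y_3=\begin{pmatrix}72&-6\\-54&8\end{pmatrix}. \tag{3}
$$

The minimiser joins the points $Y_jY_0^{-1}X_0$ by straight segments. Appendix E.2 verifies this by exact arithmetic.

## 4 Consequences for Training

### 4.1 Velocity regression

A field that is Lipschitz in space, uniformly in time, has a bi-Lipschitz flow and so preserves absolute continuity. No such field reproduces the marginals in Theorems 2 and 3. After collapse to a point, even forward uniqueness would force every later marginal to be a point mass.

One might hope that accurate regression still recovers the marginals away from the collapse. The next result shows that it need not.

**Proposition 1 (Small loss does not enforce the constraints).** *Consider an example from Theorem 3, or a rank-zero example constructed in Theorem 2. Let $(\tau_k,\tau_{k+1})$ be the interval in which it collapses.*

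1. *There is $c>0$ such that $\mathcal L_B(v)\ge c/L$ for every $L\ge1$ and every field $v$ that is $L$-Lipschitz in space.*
2. *For every $\rho>0$, there are linear fields $v_n(t,x)=A_n(t)x$ with $\sup_t\|A_n(t)\|=O(n)$ and $\mathcal L_B(v_n)=O(1/n)$ whose flows from $X_0$ equal $-\rho I_t$ for all $t\ge\tau_{k+1}$.*

The fields in the second part attain the best order of loss for their Lipschitz constants. Nevertheless, they multiply all later covariances, including that of $p_1$, by $\rho^2$.

By contrast, suppose $J(t)$ is invertible throughout $[0,1]$. Vanishing loss then forces $A_n\to\dot JJ^{-1}$ in $L^2(0,1)$, and the flows converge by Grönwall's inequality.

### 4.2 Entropic couplings and inexact optimisation

In practice, the coupling may be regularised, and the neural interpolant is only approximately feasible and optimal. Small errors of these kinds leave the population close to the collapsed one.

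**Proposition 2 (Persistence).** *Fix an example constructed in Theorem 2 or 3. Let $\pi'$ be any coupling of its endpoints, and put $\eta^2=\mathbb E_{\pi'}\|X_1-BX_0\|^2$. Let $I'$ be an interpolant under $\pi'$ whose second-moment residuals in (2) have norm at most $\varepsilon$. Suppose its energy exceeds the infimum of (1) under $\pi'$ by at most $\varepsilon$. Then*

$$
\mathbb E_{\pi'}\sup_{t\in[0,1]}\|I'_t-J(t)X_0\|^2\le C(\eta^2+\varepsilon),
$$

*where $C$ depends only on the example.*

For entropic optimal-transport couplings, $\eta$ tends to zero with the regularisation. Both propositions are proved in Appendix F.

## 5 Conclusion

We determined the least dimension of an exact Stage-A marginal under the velocity-deviation regulariser, the optimal-transport coupling and nondegenerate observations. One observation time preserves densities, two allow collapse onto a line, and four allow collapse to a point precisely in even dimension. For $d,K\ge2$, the regularity needed in Stage B therefore cannot be deduced from smooth, nondegenerate data. Appendix A discusses the scope of these results.

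## References

M. Abdelgalil and T. T. Georgiou. Sub-Riemannian geometry, mixing, and the holonomy of optimal mass transport. arXiv:2408.14707, 2024.

M. Abdelgalil and T. T. Georgiou. On the factorization of matrices into products of positive definite ones. arXiv:2507.12560, 2025.

M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. arXiv:2209.15571, 2022.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

Anonymous. Generalized moment-informed flow matching for trajectory inference. Submission to ICLR 2027, 2026.

C. S. Ballantine. Products of positive definite matrices. III. *Journal of Algebra*, 10(2):174–182, 1968.

J.-D. Benamou, G. Carlier, and L. Nenna. Generalized incompressible flows, multi-marginal transport and Sinkhorn algorithm. arXiv:1710.08234, 2017.

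Y. Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *Journal of the American Mathematical Society*, 2(2):225–255, 1989.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44(4):375–417, 1991.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

J. Hertrich, A. Chambolle, and J. Delon. On the relation between rectified flows and optimal transport. arXiv preprint, 2025.

Y. Hu and E. G. Tabak. Constrained density estimation via optimal transport. arXiv:2601.06830, 2026.

H. G. Kellerer. Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67:399–432, 1984.

O. Kviman, K. Tamogashev, N. Branchini, V. Elvira, J. Lagergren, and E. S. Whitammer. Multi-marginal flow matching with adversarially learnt interpolants. arXiv:2510.01159, 2025.

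Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. arXiv:2210.02747, 2022.

R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128(1):153–179, 1997.

P. Tsimpos, D. Sharp, and Y. Marzouk. One-step generative flows from unpaired data: Existence and obstructions. arXiv:2604.15439, 2026.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Discussion

**The role of the coupling.** If the endpoint coupling is released, the Gaussian marginals in our examples can be joined by successive optimal maps. These maps are positive definite, so every intermediate covariance is nonsingular. Collapse arises from combining the intermediate constraints with a fixed assignment of endpoints.

**Limitations.** Our results concern population laws and $R_{\rm lin}$. They do not cover the LAND regulariser of GMI-FM. Theorem 1 describes minimisers without asserting their existence, whereas Theorems 2 and 3 prove existence and uniqueness for their data.

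The constructions use anisotropic covariances and a bottleneck near the collapse, and we make no claim about how often such data arise in applications. They do not contradict the propositions of Anonymous (2026), whose comparisons with Schrödinger bridges use one observation time and the bridge's own coupling.

## B Related Work

**Regularity of transport interpolations.** McCann (1997) proved absolute continuity along displacement interpolations. For $K=1$, problem (1) is a Wasserstein projection onto moment constraints, of the type studied by Hu and Tabak (2026). That case of Theorem 1 is close to the classical theory of generalised geodesics (Ambrosio et al., 2008). The new content is the classification for $K\ge2$.

**Interpolants with a fixed coupling.** Prescribing an endpoint coupling together with intermediate marginals goes back to Brenier's (1989) least action principle. Benamou et al. (2017) study its time-discrete, multi-marginal form. In flow matching, Kviman et al. (2025) fit intermediate marginals under a fixed coupling and prove uniqueness for regularisers that separate across time slices. We instead study the marginals that kinetic energy selects between the observations.

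It is known that specially chosen couplings or interpolants can have singular velocity fields, including $x/(t-t^\star)$ (Hertrich et al., 2025; Tsimpos et al., 2026). In our examples the coupling is optimal, and the singular interpolant is the unique solution of the training problem.

**Products of positive definite matrices.** Ballantine (1968) showed that every real matrix of positive determinant is a product of five positive definite matrices. In even dimension, $-\mathrm{Id}$ needs all five. Abdelgalil and Georgiou (2024; 2025) relate such products to the rotation of particles under successive Gaussian optimal maps.

The rank-zero case of Lemma 2 belongs to Ballantine's theory, and its rank-one case is the standard pole-placement argument. Lemma 1 adapts the classical argument that minimisers have no interior conjugate points. We include short proofs of these ingredients. Our contribution is to show that they determine the marginal dimension in the nonlinear problem (1), and to realise the extremal matrices through unique global minimisers.

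## C Jacobi Fields and Matrix Products

Let $\mathbb W=W^{1,2}([0,1];\mathbb R^d)$, and let $\mathbb W_0$ be the subspace of paths vanishing at both endpoints. For symmetric matrices $H_1,\dots,H_K$, define

$$
Q(u,v)=\int_0^1\dot u^\top\dot v\,dt-\sum_{j=1}^K u(\tau_j)^\top H_jv(\tau_j),\qquad Q(u)=Q(u,u).
$$

Positivity of $Q$ always refers to $\mathbb W_0$. If $\bar u$ is the piecewise affine interpolation of $u$ on the grid, then $Q(u)=Q(\bar u)+\int\|\dot u-\dot{\bar u}\|^2dt$. Positivity can therefore be checked on the finite-dimensional space of piecewise affine paths. If $Q$ is positive definite, the same identity gives

$$
Q(h)\ge c\sup_t\|h(t)\|^2,\qquad h\in\mathbb W_0, \tag{4}
$$

for some $c>0$.

A *Jacobi field* is a continuous path, affine between grid points, with

$$
\dot u(\tau_j+)-\dot u(\tau_j-)=-H_ju(\tau_j),\qquad j=1,\dots,K. \tag{5}
$$

By integration by parts, $u\in\mathbb W$ is a Jacobi field exactly when $Q(u,v)=0$ for all $v\in\mathbb W_0$. A Jacobi field is determined by its value and right derivative at any one time in $[0,1)$, so these fields form a space of dimension $2d$. If $Q$ is positive definite, each pair of endpoint values therefore determines exactly one Jacobi field. Matrix Jacobi fields are defined column by column.

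Let $\mathcal P_K$ be the set of products of $K$ positive definite $d\times d$ matrices. Adding an identity factor shows that $\mathcal P_K\subset\mathcal P_{K+1}$.

**Lemma 1 (Factorisation).** *Suppose $Q\ge0$ and $t\in(0,1)$. Let $M$ be the matrix Jacobi field with $M(t)=0$ and $\dot M(t+)=\mathrm{Id}$. Then $M(s)$ is invertible for all $s\in[0,1]\setminus\{t\}$, and $-M(1)M(0)^{-1}\in\mathcal P_K$.*

*Proof.* Suppose $M(s)w=0$ with $s\ne t$. Let $u$ equal $Mw$ between $s$ and $t$, and zero elsewhere. Then $u\in\mathbb W_0$ and $Q(u)=Q(Mw,u)=0$. Since $Q\ge0$, Cauchy–Schwarz gives $Q(u,v)=0$ for every $v\in\mathbb W_0$, so $u$ is a Jacobi field. It vanishes on $[0,t]$ or on $[t,1]$, and hence everywhere. Thus $w=0$.

The matrix $M^\top\dot M-\dot M^\top M$ is constant between grid points. It has no jumps because the $H_j$ are symmetric, and it vanishes at $t$. Hence $\dot MM^{-1}$ is symmetric away from $t$. On a grid interval $[\tau_j,\tau_{j+1}]$ not containing $t$, the matrix

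$$
M(s)M(\tau_j)^{-1}=\mathrm{Id}+(s-\tau_j)\dot M(\tau_j+)M(\tau_j)^{-1}
$$

is symmetric, invertible, and initially the identity. By continuity it is positive definite throughout the interval.

Let $t_-<t<t_+$ be the nearest grid points strictly on either side of $t$. Since $M(t)=0$, there is no kink at $t$, even if $t$ is a grid point. Thus $M(t_+)M(t_-)^{-1}$ is a negative multiple of the identity. At most $K$ grid intervals lie outside $(t_-,t_+)$, and multiplying their transition matrices proves the claim. □

**Lemma 2 (Minimal rank).**

1. *If $B\succeq0$ and $P\in\mathcal P_K$, then $\operatorname{rank}(B+P)\ge r(d,K)$.*
2. *If $B\succ0$ has distinct eigenvalues, some $P\in\mathcal P_K$ gives equality.*
3. *For every $B\succ0$, some $P\in\mathcal P_{K+1}$ gives $\operatorname{rank}(B+P)=r(d,K)$.*

*Proof.* A product $P_1P_2$ of positive definite matrices is similar to $P_1^{1/2}P_2P_1^{1/2}$, so its eigenvalues are positive. Conversely, if $\Lambda$ is positive and diagonal, then $G\Lambda G^{-1}=(GG^\top)(G^{-\top}\Lambda G^{-1})$. Thus every real matrix with distinct positive eigenvalues belongs to $\mathcal P_2$.

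(1) If $K=1$, then $B+P\succ0$. It remains to exclude $B=-P$ when $d$ is odd or $K\le3$. For odd $d$, we have $\det(-P)<0\le\det B$. For $K\le3$, the equality $B=-P_1P_2P_3$ makes $B$ invertible, and hence positive definite. It then gives $P_1^{-1}B=-P_2P_3$, whose two sides have eigenvalues of opposite signs.

(2) The case $K=1$ is immediate. For $K\ge2$, orthogonal conjugation reduces to $B=\operatorname{diag}(\beta_1,\dots,\beta_d)$. Take $P=-B+\mathbf 1c^\top$, where $\mathbf 1$ is the all-ones vector. Then

$$
\det(s\,\mathrm{Id}-P)=\prod_i(s+\beta_i)-\sum_ic_i\prod_{l\ne i}(s+\beta_l).
$$

Since the $\beta_i$ are distinct, the products in the sum form a basis of the polynomials of degree less than $d$. We can therefore choose $c$ so that $P$ has eigenvalues $1,\dots,d$. Then $P\in\mathcal P_2$ and $c\neq0$, so $B+P$ has rank one.

For even $d$, we must also show that $-B\in\mathcal P_4$. It suffices to treat a block $B=\operatorname{diag}(\beta_1,\beta_2)$. As $\beta_1\ne\beta_2$, we can solve $x+y=3$ and $\beta_2x+\beta_1y=-3\sqrt{\beta_1\beta_2}$. Put

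$$
U=\begin{pmatrix}x&1\\xy-1&y\end{pmatrix},\qquad V=-U^{-1}B .
$$

The matrix $U$ has trace $3$ and determinant $1$. The matrix $V$ has trace $3\sqrt{\beta_1\beta_2}$ and determinant $\beta_1\beta_2$. Each has distinct positive eigenvalues, so $-B=UV\in\mathcal P_4$.

(3) Choose $B'\succ0$ that commutes with $B$ and has distinct eigenvalues, and let $P'$ be given by (2). Then $BB'^{-1}\succ0$, and $P=BB'^{-1}P'$ satisfies $B+P=BB'^{-1}(B'+P')$. □

## D Proof of the Dimension Bound

### D.1 Pathwise optimality

We use three standard results.

**Lyapunov's convexity theorem.** An atomless, finite-dimensional vector measure has convex range.

**Multi-marginal duality** (Kellerer, 1984). Consider a transport problem with finitely many Euclidean marginals and a continuous cost $\mathcal A\ge0$. Suppose $\mathcal A$ is bounded above by a sum of integrable functions of the separate variables. Then there are integrable potentials, with values in $[-\infty,\infty)$, whose sum is at most $\mathcal A$ everywhere and equals $\mathcal A$ almost surely under every optimal plan.

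**Second derivatives of convex functions.** Let $\psi$ be convex. At almost every interior point of its domain, $\psi$ has a second-order expansion with Hessian $D^2\psi\succeq0$. Moreover, there are countably many $C^1$ maps $G:\mathbb R^d\to\mathbb R^d$ such that, at almost every such point $x$, one of them satisfies $G(x)=\nabla\psi(x)$ and $DG(x)=D^2\psi(x)$. This combines Alexandrov's theorem (Villani, 2009, Theorem 14.25) with $C^1$ Lusin approximation (Federer, 1969, Theorem 3.1.16).

**Lemma 3 (Optimality conditions).** *Under the assumptions of Theorem 1, write $z_j=I_{\tau_j}$. There is a countable family $\mathcal G$ of $C^1$ maps $\mathbb R^d\to\mathbb R^d$ with the following property. Almost surely, $I$ is affine between grid points, and some $G_0,\dots,G_K\in\mathcal G$ satisfy:*

1. *$z_{K+1}=G_0(z_0)$ and $DG_0(z_0)\succeq0$;*
2. *$\dot I_{\tau_j+}-\dot I_{\tau_j-}=-G_j(z_j)$ for $1\le j\le K$;*
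3. *the matrices $H_j=DG_j(z_j)$, $1\le j\le K$, are symmetric and their form $Q$ is nonnegative.*

*Proof.* Affine interpolation between grid points preserves the constraints and strictly lowers the energy of any other path. Thus $I$ is almost surely piecewise affine, and $\mathcal E(I)=2\mathbb E\mathcal A(z)$, where

$$
\mathcal A(z)=\sum_{j=0}^K\frac{\|z_{j+1}-z_j\|^2}{2\delta_j}.
$$

Statement 1 follows by applying the result on convex functions to $\varphi$. Here we use that $p_0$ has a density and that the boundary of a convex set is Lebesgue-null.

For the other statements, we find functions $g_j$ such that, almost surely,

$$
(z_1,\dots,z_K)\ \text{ minimises }\ \zeta\mapsto\mathcal A(X_0,\zeta,X_1)-\sum_{j=1}^Kg_j(\zeta_j). \tag{6}
$$

Let $\mathcal S$ be the set of measurable functions $\zeta=(\zeta_1,\dots,\zeta_K)$ of $X_0$ for which

$$
F(\zeta)=\big(\mathcal A(X_0,\zeta,X_1),f_1(\zeta_1),\dots,f_K(\zeta_K)\big)
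$$

is integrable. The set $\mathcal R=\{\mathbb EF(\zeta):\zeta\in\mathcal S\}$ is convex. To see this, apply Lyapunov's theorem to $A\mapsto\mathbb E[\mathbf 1_A(X_0)(F(\zeta)-F(\zeta'))]$. Using $\zeta$ on a suitable set $A$ and $\zeta'$ elsewhere realises any convex combination of their two expectations.

*Case (S).* The function $V(b)=\inf\{e:(e,b)\in\mathcal R\}$ is convex and nonnegative. Since constant functions belong to $\mathcal S$, its domain contains $\prod_j\operatorname{conv}f_j(\mathbb R^d)$. The domain is also contained in the closure of this product. Thus $a=(a_j)$ is a relative interior point of the domain, and $V$ has a subgradient $\lambda=(\lambda_j)$ there.

Put $g_j=\lambda_j^\top f_j$. The subgradient inequality says that $(z_1,\dots,z_K)$ minimises the expectation of the objective in (6) over $\mathcal S$. If a fixed rational tuple gave a smaller objective on an event of positive probability, we could substitute it on that event and lower the expectation. Countability and continuity now give (6). We take $G_j=\nabla g_j$, which is $C^1$.

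*Case (D).* Consider the multi-marginal problem with cost $\mathcal A$ and marginals $\pi,\operatorname{Law}(z_1),\dots,\operatorname{Law}(z_K)$, treating the endpoint pair as one variable. The interior positions of any plan can be represented as $\zeta(X_0,U)$, with $U$ uniform and independent of $X_0$. By Fubini's theorem, the plan's expectation of $F$ is an average of points of $\mathcal R$. A convex subset of a finite-dimensional space contains all such averages.

The plan has moments $a_j$, so some feasible interpolant has the same cost. Consequently, the law of $z$ is an optimal plan. Duality gives potentials with

$$
g_0(\zeta_0,\zeta_{K+1})+\sum_{j=1}^Kg_j(\zeta_j)\le\mathcal A(\zeta_0,\dots,\zeta_{K+1})
$$

everywhere, and with equality almost surely at $z$. This gives (6).

Successively replace each $g_j$, $j\ge1$, by the largest function that preserves this inequality. Almost sure equality is retained. The replacement is an infimum of quadratics with a common leading term, so

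$$
g_j(x)=\tfrac12(\delta_{j-1}^{-1}+\delta_j^{-1})\|x\|^2-\psi_j(x),
$$

where $\psi_j$ is convex and finite at $z_j$ almost surely. Because $z_j$ has a density, $g_j$ almost surely has a second-order expansion at $z_j$. Its gradient and Hessian there agree with $G_j(z_j)$ and $DG_j(z_j)$ for a map $G_j$ from a countable $C^1$ family.

In both cases, the first-order condition for (6) is statement 2. The second-order condition is $Q\ge0$ on piecewise affine paths, which gives statement 3. □

### D.2 Proof of Theorem 1

There is nothing to prove when $r=0$. Assume $r\ge1$ and fix $t\in(0,1)$.

For a tuple $G=(G_0,\dots,G_K)$ from $\mathcal G$, let $\gamma_{y,w}$ be the continuous piecewise affine path with position $y$ and right velocity $w$ at time $t$, and with velocity jump $-G_j(\gamma_{y,w}(\tau_j))$ at each $\tau_j$, $1\le j\le K$. It is obtained by explicit forward and backward recursions, so it depends in a $C^1$ way on $(y,w)\in\mathbb R^{2d}$. Define

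$$
\Phi_G(y,w)=G_0(\gamma_{y,w}(0))-\gamma_{y,w}(1).
$$

For almost every realisation, choose $G$ as in Lemma 3 and put $(y,w)=(I_t,\dot I_{t+})$. Then $\gamma_{y,w}=I$ and $\Phi_G(y,w)=0$. Differentiating the recursion shows that $D_w\gamma_{y,w}$ is the field $M$ of Lemma 1. With $B=DG_0(X_0)$ and $P=-M(1)M(0)^{-1}$, we obtain

$$
D_w\Phi_G=BM(0)-M(1)=(B+P)M(0).
$$

By Lemmas 1 and 2, this matrix has rank at least $r$. Thus $(I_t,\dot I_{t+})$ almost surely lies in one of the countably many sets

$$
\Omega_G=\{\Phi_G=0,\ \operatorname{rank}D_w\Phi_G\ge r\},
$$

and $X_0=\gamma_{y,w}(0)$ for the same tuple $G$.

Near each point of $\Omega_G$, choose a nonzero $r\times r$ minor of $D_w\Phi_G$ and apply the implicit function theorem to the corresponding $r$ equations. Locally on $\Omega_G$, this expresses $r$ coordinates of $w$ as $C^1$ functions of $y$ and the remaining coordinates $w'\in\mathbb R^{d-r}$. Countably many such neighbourhoods cover $\Omega_G$. Hence there are countably many $C^1$ maps $\Theta_i$, defined on open subsets of $\mathbb R^d\times\mathbb R^{d-r}$, such that almost surely

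$$
X_0=\Theta_i(I_t,w')\quad\text{for some }i\text{ and }w'. \tag{7}
$$

Now let $\mathcal H^r(A)=0$. The product of a set of diameter at most $\varrho\le1$ with a unit cube in $\mathbb R^{d-r}$ is covered by $O(\varrho^{r-d})$ sets of diameter $O(\varrho)$. Applying this to covers of $A$ gives $\mathcal H^d(A\times\mathbb R^{d-r})=0$. Locally Lipschitz maps preserve $\mathcal H^d$-null sets. By (7), the event $I_t\in A$ therefore almost surely forces $X_0$ into a fixed Lebesgue-null set. Since $p_0$ has a density, this event has probability zero. □

## E The Gaussian Constructions

Both constructions use the following certificate of global optimality.

**Lemma 4 (Verification).** *Fix centred nondegenerate Gaussian endpoints with optimal map $B$. Suppose $Q$ is positive definite, and let $J$ be the matrix Jacobi field with $J(0)=\mathrm{Id}$ and $J(1)=B$. Set $\Sigma_j=J(\tau_j)\Sigma_0J(\tau_j)^\top$. Then $J(t)X_0$ is the almost surely unique minimiser of (1) with constraints (2).*

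*Proof.* The interpolant $JX_0$ is feasible. Every interpolant satisfies

$$
\mathcal E(I)=\mathbb EQ(I)+\sum_{j=1}^K\operatorname{tr}\big(H_j\,\mathbb E[I_{\tau_j}I_{\tau_j}^\top]\big), \tag{8}
$$

and the sum is constant on the feasible set. Write $I=JX_0+h$, where $h\in\mathbb W_0$ almost surely. Since $Q(JX_0,h)=0$, a feasible $I$ has $\mathcal E(I)-\mathcal E(JX_0)=\mathbb EQ(h)$. This is positive unless $h=0$ almost surely. □

### E.1 Proof of Theorem 2

By Lemma 2, it suffices to realise $\operatorname{rank}J(t^\star)=\operatorname{rank}(B+P)$ for any given $B\succ0$ and $P\in\mathcal P_K$.

**A Jacobi field that vanishes at $t^\star$.** Let $t^\star\in(\tau_k,\tau_{k+1})$, so that $1\le k\le K-1$, and put $\kappa=(\tau_{k+1}-t^\star)/(t^\star-\tau_k)$. After rescaling one factor of $P$, we can write

$$
-P=S_K\cdots S_0,\qquad S_k=-\kappa\,\mathrm{Id},\qquad S_j\succ0\ \text{ for }j\ne k .
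$$

For $\epsilon\in(0,1]$, replace $S_{k-1}$ by $\epsilon S_{k-1}$ and $S_{k+1}$ by $S_{k+1}/\epsilon$. The product is unchanged. Define $M_0=\mathrm{Id}$ and $M_{j+1}=S_jM_j$. Then $M_k$ and $M_{k+1}$ are proportional to $\epsilon$, while the other $M_j$ do not depend on it.

The matrices

$$
H_j=\frac{\mathrm{Id}-S_j}{\delta_j}+\frac{\mathrm{Id}-S_{j-1}^{-1}}{\delta_{j-1}},\qquad j=1,\dots,K,
$$

are symmetric. With this choice, the piecewise affine interpolation $M$ of the $M_j$ satisfies (5). Moreover, $M(0)=\mathrm{Id}$, $M(t^\star)=0$ and $M(1)=-P$.

**Positivity.** For a piecewise affine path $u$, write $u_j=u(\tau_j)$ and $e_j(u)=M_{j+1}^{-1}u_{j+1}-M_j^{-1}u_j$. If $v\in\mathbb W_0$ is also piecewise affine, expanding the products gives

$$
Q(u,v)=\sum_{j=0}^K\frac{(u_{j+1}-S_ju_j)^\top S_j^{-1}(v_{j+1}-S_jv_j)}{\delta_j}
=\sum_{j=0}^Ke_j(u)^\top C_j\,e_j(v), \tag{9}
$$

where

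$$
C_j=\delta_j^{-1}M_{j+1}^\top S_j^{-1}M_{j+1}=\delta_j^{-1}M_{j+1}^\top M_j .
$$

The first expression shows that $C_j$ is symmetric, and positive definite for $j\ne k$. The second shows that $\|C_k\|=O(\epsilon^2)$, and that $C_j\succeq c\epsilon\,\mathrm{Id}$ for $j\ne k$, with $c>0$ independent of $\epsilon$.

For $v\in\mathbb W_0$, the increments $e_j(v)$ sum to zero, so $\|e_k(v)\|^2\le K\sum_{j\ne k}\|e_j(v)\|^2$. Therefore

$$
Q(v)\ge\big(c\epsilon-O(\epsilon^2)\big)\sum_{j\ne k}\|e_j(v)\|^2,
$$

and $Q$ is positive definite for small $\epsilon$. Let $J$ and the $\Sigma_j$ be given by Lemma 4.

**The observed covariances are positive definite.** Write $J(\tau_j)=M_j\Xi_j$ and $\Delta_j=\Xi_{j+1}-\Xi_j$. The increments $e_j(v)$ in (9) can be any vectors that sum to zero. Since $J$ is a Jacobi field, $C_j\Delta_j$ is therefore independent of $j$. Thus

$$
\Delta_j=C_j^{-1}C_k\Delta_k,\qquad\|C_j^{-1}C_k\|=O(\epsilon)\quad\text{for }j\ne k .
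$$

The endpoints $\Xi_0=\mathrm{Id}$ and $\Xi_{K+1}=-P^{-1}B$ do not depend on $\epsilon$. Summing the increments gives $\Delta_k=O(1)$, and hence $\Delta_j=O(\epsilon)$ for $j\ne k$.

As $\epsilon\to0$, it follows that $\Xi_j\to\mathrm{Id}$ for $j\le k$ and $\Xi_j\to-P^{-1}B$ for $j>k$. Both limits are invertible. For small $\epsilon$, every $J(\tau_j)$ is therefore invertible, and every $\Sigma_j$ is positive definite.

**The rank at $t^\star$.** Let $N$ be the matrix Jacobi field with $N(0)=0$ and $N(1)=\mathrm{Id}$. Comparing endpoint values gives $J=M+N(B+P)$, so

$$
J(t^\star)=N(t^\star)(B+P).
$$

Suppose $N(t^\star)w=0$. The path $u$ equal to $Nw$ on $[0,t^\star]$ and zero afterwards lies in $\mathbb W_0$ and has $Q(u)=Q(Nw,u)=0$. Hence $u=0$. The Jacobi field $Nw$ then vanishes everywhere, which gives $w=0$. Thus $N(t^\star)$ is invertible, and the ranks agree. □

### E.2 Proof of Theorem 3

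**The explicit example.** Let $Y(t)$ interpolate the matrices in (3) piecewise affinely, and put $J(t)=Y(t)Y_0^{-1}$. Since $Y_0^\top Y_3=\operatorname{diag}(2268,28)$, the matrix

$$
B=Y_3Y_0^{-1}=Y_0^{-\top}(Y_0^\top Y_3)Y_0^{-1}
$$

is positive definite. It is therefore the optimal map from $\mathcal N(0,Y_0Y_0^\top)$ to $\mathcal N(0,Y_3Y_3^\top)$. Set

$$
A_1=\begin{pmatrix}19&6\\6&3\end{pmatrix},\qquad
A_2=\begin{pmatrix}19&-6\\-6&3\end{pmatrix},\qquad
H_j=3(2\,\mathrm{Id}-A_j).
$$

Direct multiplication gives $A_1Y_1=Y_0+Y_2$ and $A_2Y_2=Y_1+Y_3$, which is (5). For piecewise affine $u\in\mathbb W_0$,

$$
Q(u)=3\big(u_1^\top A_1u_1-2u_1^\top u_2+u_2^\top A_2u_2\big).
$$

This form is positive definite because $A_2\succ0$ and

$$
A_1-A_2^{-1}=\frac1{21}\begin{pmatrix}396&120\\120&44\end{pmatrix}\succ0 .
$$

By Lemma 4, $JX_0$ is the unique minimiser.

With a local time $s\in[0,1]$, the determinant of $Y$ on the three grid intervals is, respectively,

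$$
\begin{aligned}
&252(1-s)^2+2620\,s(1-s)+104s^2,\\
&104(1-s)^2-332\,s(1-s)+104s^2,\\
&104(1-s)^2+2620\,s(1-s)+252s^2 .
\end{aligned}
$$

It is positive on the two outer intervals and equals $-31$ at $t=1/2$.

**Openness.** Consider parameters $(\Sigma_0,\Sigma_3,H_1,H_2)$ with $\Sigma_0,\Sigma_3\succ0$ and $Q$ positive definite. Both $B$ and $J$ depend continuously on them. Let $\mathcal U$ be the set on which $\det J>0$ throughout $[0,1/3]\cup[2/3,1]$ and $\det J(1/2)<0$. It is open and contains the example.

On $\mathcal U$, the quadratic $\det J$ has exactly two roots in the middle interval, both simple. At each root $J$ has rank one, since $J=0$ would give a double root.

The map from $\mathcal U$ to the data $(\Sigma_0,\Sigma_1,\Sigma_2,\Sigma_3)$ is continuous. It is also injective: the data determine $J$ by Lemma 4, and (5) then determines $H_j$ because $J(\tau_j)$ is invertible. Both spaces have dimension twelve, so the image is open by invariance of domain. □

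## F Proofs of the Training Consequences

*Proof of Proposition 1.* In both families, $J$ is invertible outside $(\tau_k,\tau_{k+1})$, and $\Gamma=J(\tau_{k+1})J(\tau_k)^{-1}$ is diagonalisable with negative eigenvalues. For Theorem 3, each of the two roots $s\in(0,1)$ in local time gives an eigenvalue $-(1-s)/s$. For the rank-zero examples, $J=M$, the transition $\Gamma$ is $-\kappa\,\mathrm{Id}$, and all other transitions are positive definite.

(1) Let $t^\star$ be a collapse time and $e$ a unit vector in $\ker J(t^\star)$. The vector $w=\dot J(t^\star)e$ is nonzero because $J(\tau_k)$ is invertible. Let $X_0'$ be a conditionally independent copy of $X_0$ given its projection onto $e^\perp$. Then $X_0-X_0'=\theta e$ with $\mathbb E\theta^2>0$.

On $(\tau_k,\tau_{k+1})$, the two paths differ by $\theta(t-t^\star)w$ and their velocities differ by $\theta w$. If also $|t-t^\star|\le1/(2L)$, their regression residuals differ by at least $|\theta|\|w\|/2$ in norm. The residuals have the same law, so each has second moment at least $\|w\|^2\mathbb E\theta^2/16$. These times form an interval of length at least $\delta_k/(2L)$, and integrating proves the bound.

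(2) Outside $(\tau_k,\tau_{k+1})$, use the exact field $\dot JJ^{-1}x$. Inside, work in an eigenbasis of $\Gamma$. The $i$th coordinate of $I_t$ is $(t-t_i)w_i$, where $t_i\in(\tau_k,\tau_{k+1})$ is deterministic and $w_i$ is a linear function of $X_0$. For large $n$, define the field in these coordinates by

$$
\dot y_i=
\begin{cases}
y_i/(t-t_i),&|t-t_i|\ge1/n,\\[2pt]
\tfrac n2(\log\rho)\,y_i,&|t-t_i|<1/n .
\end{cases}
$$

Its coefficients are $O(n)$. The $i$th regression residual vanishes outside a window of length $2/n$. Within the window it is at most $(1+|\log\rho|/2)|w_i|$ in absolute value. Hence $\mathcal L_B(v_n)=O(1/n)$.

The $i$th coordinate of the flow enters its window at $-w_i/n$ and leaves at $-\rho w_i/n$. It then continues as $-\rho(t-t_i)w_i$. The flow therefore equals $-\rho I_t$ at $\tau_{k+1}$, and by linearity at all later times. □

*Proof of Proposition 2.* All expectations are under $\pi'$. Let $D=X_1-BX_0$, and let $N$ be the matrix Jacobi field with $N(0)=0$ and $N(1)=\mathrm{Id}$. Then $\Lambda=JX_0+ND$ is the Jacobi field with endpoints $X_0,X_1$. Every interpolant has the form $\Lambda+h$ with $h\in\mathbb W_0$, and $Q(\Lambda+h)=Q(\Lambda)+Q(h)$.

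Put $\beta(t)=(t-\tau_K)_+/\delta_K$. The interpolant $JX_0+\beta D$ has the correct endpoints and satisfies (2) exactly. Its correction is $(\beta\,\mathrm{Id}-N)D$, whose expected value of $Q$ is at most $C\eta^2$.

Write $I'=\Lambda+h'$ and compare it with this feasible interpolant using (8). The moment terms differ by at most $C\varepsilon$, and the energy of $I'$ is larger by at most $\varepsilon$. Hence $\mathbb EQ(h')\le C(\eta^2+\varepsilon)$. The claim follows from (4) and the identity $I'-JX_0=ND+h'$. □
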